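# Multilevel Nyström–Schur Preconditioner for Sparse Symmetric Positive Definite Matrices with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of nested dissection is set by the graph of a matrix, and the cost of conjugate gradients by its eigenvalues. We construct a randomized algebraic preconditioner that profits from both. Let $A$ be symmetric positive definite of order $n$, with $\|A\|\le 1$ and $\|A^{-1}\|$ polynomial in $n$. Suppose that the $m$-vertex subgraphs of its graph have separators of size $O(m^{1-1/d})$. For every $\eta>0$, a preconditioner that reduces the condition number to 2 can be built in $O(n^{\eta}\operatorname{tr}A^{-(d-1)(\omega-1)/2})$ operations, where $\omega$ is the exponent of matrix multiplication. On every planar or minor-free graph, $O(n^\eta\operatorname{tr}A^{-1})$ operations suffice with ordinary matrix multiplication. For $d=2$ and $d=3$, the cost is almost linear whenever the eigenvalues are bounded below by those of the $d$-dimensional Laplacian. No coordinates, degree bound, sign pattern or underlying differential equation is required. The analysis rests on a new decay bound for the singular values of blocks of the inverse.

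## 1. Introduction

Consider the linear system
$$Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is sparse and symmetric positive definite (SPD), with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$. Let $G$ be its adjacency graph, with vertex set $V=\{1,\dots,n\}$. The only structure we assume is the one behind nested dissection.

**Hypothesis 1.1.** There are constants $d>1$ and $c_s$ such that every subgraph of $G$ with $m$ vertices has a set of at most $c_sm^{1-1/d}$ vertices whose removal leaves components with at most $2m/3$ vertices.

This holds with $d=2$ for planar graphs and for graphs that exclude a fixed minor [3]. It holds for well-shaped meshes in $\mathbb R^d$, however strongly they are graded [24]. For $d\ge2$, nested dissection solves (1.1) in $O(n^{\omega(1-1/d)})$ operations [4, 21], whatever the eigenvalues. The conjugate gradient (CG) method needs $O(n\sqrt{\kappa(A)})$ operations per digit, whatever the separators. In the worst case, the factor $\sqrt{\kappa(A)}$ cannot be avoided by any method that only multiplies by $A$ [11].

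Two-level methods try to use both kinds of information. Al Daas, Rees and Scott [1], building on Schur complement low rank preconditioners [19], order $A$ by nested dissection and apply Nyström's method to the *inverse* of a Schur complement. The resulting correction deflates the smallest eigenvalues. It is stored as a dense matrix with one column per eigenvalue, so only a few eigenvalues can be treated. The conclusions of [1] propose a recursive version, following [32], for very large problems. This raises the question of whether recursion can remove all the small eigenvalues at a cost that depends only on how many there are and how small they are.

Almost linear bounds are known under stronger assumptions. They hold for diagonally dominant matrices and their block analogues [17, 29]. They hold for discretized elliptic equations, through multigrid or hierarchical matrices [5, 22], where the rank and convergence estimates come from the equation. Nested dissection has been improved for special families such as trusses [18]. Algebraic coarse spaces come with two-level convergence bounds [2, 16], but these do not bound the total cost in terms of the spectrum. We know of no earlier almost linear bound that follows from separators and eigenvalues alone.

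We answer the question in terms of
$$\mathcal C_\gamma(A)=\sum_{i=1}^n\min\{\lambda_i^{-1/2},\,n^{1/d}\}^{(d-1)(\gamma-1)}\ \le\ \operatorname{tr}A^{-(d-1)(\gamma-1)/2}. \tag{1.2}$$
The main obstacle is that a ball of small radius in $G$ may contain most of the vertices. The classical decay of the entries of an inverse [9] then gives no sparsity. We work with the decay of singular values instead.

Section 2 collects the tools that we use. In section 3, we analyse the off-diagonal blocks of shifted inverses and show how to compress them. The preconditioner is constructed and analysed in section 4. Section 5 compares it with other methods, and section 6 contains concluding comments.

The contributions are:

- a decay bound for the singular values of a block of $A^{-1}$ in terms of the total length of vertex-disjoint paths (Proposition 3.1);
- a version of nested dissection whose numerical ranks depend on the shift instead of on $n$ (Propositions 3.5 and 3.6);
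- a multilevel Nyström–Schur preconditioner with condition number at most 2, which costs $O(n^\eta\mathcal C_\omega(A))$ to build and $O(n^\eta\mathcal C_2(A))$ to apply when $1/\lambda_1$ is polynomial in $n$ (Theorem 4.2);
- almost linear time solution of (1.1) under a one-sided Weyl bound on the eigenvalues, for $d=2$ and $d=3$ (Corollary 5.1).

*Computational setting.* We count exact arithmetic operations, square roots, comparisons and random samples. We fix $\omega\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. A QR factorization then has the same cost, up to logarithms [10]. A number $\Theta\ge\max\{n,1/\lambda_1\}$ is given, and we enlarge it if necessary so that it exceeds any required constant. The number of levels $L$ is a constant, chosen at the end, and
$$\rho=\Theta^{1/L},\qquad \varepsilon_0=\exp(-\log^3\Theta).$$

*Notation.* Constants may depend on $d$, $c_s$, $\omega$ and $L$. The symbol $\widetilde O$ also hides constant powers of $\log\Theta$. An event holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/\Theta$ by adjusting constants. We write $\|\cdot\|$ for the spectral norm and $X[\mathcal I,\mathcal J]$ for a submatrix. The number of singular values of $X$ that exceed $\varepsilon$ is $\operatorname{rank}_\varepsilon X$.

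## 2. Background

### 2.1. Nyström sampling

The column sampling form of Nyström's method selects a few indices, called landmarks, with probabilities given by leverage scores [25, 28]. We need the following standard fact.

**Lemma 2.1.** Let $F$ be symmetric with $\|F\|\le1$, and let its nonzero columns be indexed by a subset of $\Gamma$. Fix a constant $\delta\in(0,1)$. For $i\in\Gamma$, let $p_i\in(0,1]$ satisfy $p_i\ge\min\{1,c_0\log\Theta\,\|Fe_i\|^2\}$. Let $D$ be diagonal, with $D_{ii}=p_i^{-1/2}$ independently with probability $p_i$ for $i\in\Gamma$, and with all other entries zero. If $c_0$ is large enough, then w.h.p.
$$\|F(D^2-I)F\|\le\delta$$
and $D$ has $O(\log\Theta+\sum_ip_i)$ nonzero entries.

*Proof.* The matrices $(D_{ii}^2-1)Fe_ie_i^\top F$ are independent and centred. Their norms, and the norm of their total variance, are at most $1/(c_0\log\Theta)$. Apply the matrix Bernstein inequality [30], and a Chernoff bound for the count. ∎

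### 2.2. Two-level preconditioners and Schur complements

Let $B$ and $B-YEY^\top$ be SPD and put $H=Y^\top B^{-1}Y$. The Woodbury identity gives
$$(B-YEY^\top)^{-1}=B^{-1}+B^{-1}Y(I-EH)^{-1}EY^\top B^{-1}, \tag{2.1}$$
$$Y^\top(B-YEY^\top)^{-1}Y=H(I-EH)^{-1}. \tag{2.2}$$
In the notation of [1], the choice $B=A_\Gamma$, $Y=A_{\Gamma I}A_I^{-1/2}$, $E=I$ turns (2.1) into the formula for $S_\Gamma^{-1}$ used there. The matrix $I-H$ is then the scaled inner Schur complement $A_I^{-1/2}S_IA_I^{-1/2}$. We use (2.1) repeatedly, with $Y$ chosen by sampling.

### 2.3. Graph tools

A *weighting* of a graph is a nonnegative vector $y$ indexed by its vertices. It gives the edge $uv$ the length $1+y_u+y_v$. The resulting distance is $\operatorname{dist}_y$.

**(G1) Separators.** Under Hypothesis 1.1, a subgraph with $m$ vertices has $O(m)$ edges [21]. Given any masses on its vertices, it also has a set of $O(m^{1-1/d})$ vertices whose removal leaves no component with more than half the mass. To find this set, repeatedly split the component that holds more than half the mass. The sizes of these components decrease geometrically.

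**(G2) Random partitions** [23]. Given a weighted subgraph with $m$ vertices and $\Delta>0$, one can compute a random partition into clusters in $\widetilde O(m)$ operations, with two properties. W.h.p., every cluster has diameter at most $\Delta$. For each $u$ and $r$, the ball of radius $r$ about $u$ fails to lie in one cluster with probability $O(r\log\Theta/\Delta)$. (Each vertex $u$ joins the $v$ that minimizes $\operatorname{dist}_y(u,v)-\xi_v$, where the $\xi_v$ are independent exponential variables with mean of order $\Delta/\log\Theta$.)

**(G3) Shortest paths under deletions** [7]. Consider an undirected graph with $m\le\Theta^{O(1)}$ edges and lengths in $[1,\Theta^{O(1)}]$, from which edges are deleted one at a time. There is a deterministic data structure with total update time $\widetilde O(m^{1+1/L})$ that answers distance and shortest path queries within a factor $\alpha=\widetilde O(1)$. A distance query costs $\widetilde O(1)$. A path query costs $\widetilde O(1)$ plus a constant times the number of edges returned.

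## 3. Analysis of the off-diagonal blocks

### 3.1. Decay of singular values

Demko, Moss and Smith [9] bound an entry of the inverse in terms of the length of one path. We bound a product of $k$ singular values in terms of the total length of $k$ paths. The link between disjoint paths and the behaviour of minors at infinity is known in control theory [31]. We combine it with the maximum principle.

**Proposition 3.1.** Let $N$ be SPD, with graph contained in $G$ and spectrum in $[a,a']$, where $0<a<a'$. Let $\mathcal I,\mathcal J\subseteq V$. Suppose that any $k$ vertex-disjoint paths from $\mathcal I$ to $\mathcal J$ have at least $\ell$ edges in total, where $\ell\ge0$ is an integer. Then the $k$ largest singular values of $N^{-1}[\mathcal I,\mathcal J]$ satisfy
$$\sigma_1\cdots\sigma_k\le(2/a)^k\exp\Big(-\frac\ell2\sqrt{a/a'}\Big).$$

*Proof.* We may assume $k\le\min\{|\mathcal I|,|\mathcal J|\}$. Let $U$ and $W$ hold the leading $k$ left and right singular vectors, and put
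$$f(z)=\det\big(U^\top(N-zI)^{-1}[\mathcal I,\mathcal J]\,W\big).$$
Then $f(0)=\sigma_1\cdots\sigma_k$, and $f$ is analytic outside $[a,a']$.

We first show that $f(z)=O(|z|^{-\ell})$ at infinity. By the Cauchy–Binet formula, $f$ is a linear combination of $k\times k$ minors of $(N-zI)^{-1}$ with rows $\mathcal I'\subseteq\mathcal I$ and columns $\mathcal J'\subseteq\mathcal J$. By Jacobi's identity, such a minor equals
$$\pm\det\big((N-zI)[V\setminus\mathcal J',V\setminus\mathcal I']\big)\big/\det(N-zI).$$
A nonzero term of the numerator corresponds to a bijection $\pi:V\setminus\mathcal J'\to V\setminus\mathcal I'$ that maps each vertex to itself or to a neighbour. The degree of this term in $z$ is the number of fixed points of $\pi$.

Iterating $\pi$ from each vertex of $\mathcal I'\setminus\mathcal J'$ gives disjoint paths that end in $\mathcal J'\setminus\mathcal I'$ and avoid $\mathcal I'\cap\mathcal J'$. Adding the one-vertex paths in $\mathcal I'\cap\mathcal J'$ gives $k$ disjoint paths. They contain at least $\ell$ vertices, none of which is a fixed point. The numerator therefore has degree at most $n-\ell$, as required.

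Outside $[a,a']$, define $\psi(z)$ by $|\psi|>1$ and
$$\tfrac12(\psi+\psi^{-1})=(a'+a-2z)/(a'-a).$$
Then $f\psi^\ell$ is analytic outside $[a,a']$, including at infinity. The curve $|\psi(z)|=\psi(a/2)$ is the ellipse $|z-a|+|z-a'|=a'$. By the triangle inequality, its distance from $[a,a']$ is at least $a/2$, so $|f|\le(2/a)^k$ on it. The origin lies outside this ellipse, and the maximum principle gives
$$|f(0)|\le(2/a)^k\big(\psi(a/2)/\psi(0)\big)^\ell.$$
Finally,
$$\log\frac{\psi(0)}{\psi(a/2)}=\int_0^{a/2}\frac{dx}{\sqrt{(a-x)(a'-x)}}\ge\frac12\sqrt{a/a'}.\qquad∎$$

### 3.2. Matrices of bounded reach

Proposition 3.1 implies that two sets interact through few directions if a small total weight suffices to move them far apart. We give this property a name.

**Definition 3.2.** A matrix $X\in\mathbb R^{n\times n}$ has *reach* $t\ge1$ if there is a constant $c$ such that $\|X\|\le\Theta^c$ and the following holds. For every $0<\varepsilon\le1/\Theta$, every weighting $y$ of $G$ and every $r\ge t\log^c(1/\varepsilon)$,
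$$\operatorname{dist}_y(\mathcal I,\mathcal J)\ge r\quad\Longrightarrow\quad\operatorname{rank}_\varepsilon X[\mathcal I,\mathcal J]\le\log^c(1/\varepsilon)\,\frac{\|y\|_1}{r}.$$

Reach $t$ implies every larger reach. Diagonal matrices of norm $\Theta^{O(1)}$ have reach 1.

**Lemma 3.3.**

(a) The matrix $R_t=(I+t^2A)^{-1}$ has reach $t$.

(b) The transpose of a matrix of reach $t$, and the sum and product of two such matrices, have reach $t$.

(c) If $X$ has reach $t$ and $\|X^m\|\le\Theta^{O(1)}\theta^m$ for all $m$, with a constant $\theta<1$, then $(I-X)^{-1}$ has reach $t$.

*Proof.* (a) Let $\operatorname{dist}_y(\mathcal I,\mathcal J)\ge r\ge6t\log(2/\varepsilon)$, and let $k>4\|y\|_1/r$ be an integer. Any $k$ disjoint paths from $\mathcal I$ to $\mathcal J$ have total length at least $kr$. The weights contribute at most $2\|y\|_1$ to this length, so the paths have at least $kr/2$ edges. Proposition 3.1, with $a=1$ and $a'=2t^2$, gives
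$$\sigma_k\le2\exp\big(-r/(4\sqrt2\,t)\big)\le\varepsilon.$$
Hence $\operatorname{rank}_\varepsilon R_t[\mathcal I,\mathcal J]\le4\|y\|_1/r$.

(b), (c) The claims for transposes and sums are immediate. Put $\mu=\log(1/\varepsilon)$. Let $X_1,\dots,X_m$ have reach $t$ with a common constant $c$, where $m=O(\mu)$. Suppose $\operatorname{dist}_y(\mathcal I,\mathcal J)\ge r$. Set $\mathcal J_0=\mathcal J$ and
$$\mathcal J_i=\{v:\operatorname{dist}_y(v,\mathcal J)<ir/m\},\qquad1\le i\le m.$$
Then $\operatorname{dist}_y(V\setminus\mathcal J_i,\mathcal J_{i-1})\ge r/m$ and $\mathcal I\cap\mathcal J_m=\emptyset$. If $\Pi_i$ is the coordinate projector onto $\mathcal J_i$, then
$$X_m\cdots X_1\Pi_0=\Pi_mX_m\cdots\Pi_1X_1\Pi_0+\sum_{i=1}^mX_m\cdots X_{i+1}\big[(I-\Pi_i)X_i\Pi_{i-1}\big]X_{i-1}\cdots\Pi_1X_1\Pi_0.$$
The first term vanishes on the rows $\mathcal I$. Apply Definition 3.2 to each bracket with tolerance $\varepsilon'=\varepsilon\Theta^{-cm}/(2m^2)$, and note that $\mu'=\log(1/\varepsilon')=O(\mu^2)$. For $r\ge mt\mu'^c$ we obtain
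$$\operatorname{rank}_{\varepsilon/(2m)}(X_m\cdots X_1)[\mathcal I,\mathcal J]\le m^2\mu'^c\|y\|_1/r.$$
The case $m=2$ proves (b). For (c), the first $O(\mu)$ terms of the Neumann series approximate $(I-X)^{-1}$ within $\varepsilon/2$. Apply the same bound to each term and add. ∎

### 3.3. Nested dissection at a given scale

We now replace separators by weightings. Fractional cuts of this kind occur in length-constrained expander decompositions [13]. The idea that many short paths force a large separator goes back to [27], and the use of a dynamic shortest path structure to find cuts follows [6].

**Lemma 3.4.** Let $G'$ be a subgraph of $G$ with $m\ge2$ vertices, and let $\Delta\ge1$. In $\widetilde O(m^{1+1/L})$ operations one can compute a weighting $y$ of $G'$ with
$$\|y\|_1=\widetilde O\big(\Delta\min\{\Delta,m^{1/d}\}^{d-1}\big)$$
such that, w.h.p., every set of diameter at most $\Delta$ in $G'$ has at most $m/2$ vertices.

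*Proof.* It suffices to treat $\Delta\le m^{1/d}$. For larger $\Delta$, take the weighting $y$ obtained for $\Delta_0=m^{1/d}$ and replace it by $(\Delta/\Delta_0)(1+y)$. This multiplies all distances by at least $\Delta/\Delta_0$, and the new norm is $\widetilde O(\Delta m^{1-1/d})$.

Put $\Delta'=\alpha^2\Delta$ and $N=\lceil c_1\Delta'^{\,d-1}\log^d\Theta\rceil$, where $c_1$ is a large constant. If $m\le N$, take $y\equiv\Delta$. Otherwise, start from $y=0$ and perform the following step $N$ times.

> Choose vertices $u,v$ independently and uniformly. If $u\ne v$ and their estimated distance is at most $\alpha\Delta$, request a path between them. Remove its cycles, and double $1+y_x$ at each of its vertices $x$.

Each path has length at most $\Delta'$. Hence $\|y\|_1\le N(\Delta'+1)=\widetilde O(\Delta^d)$, and each vertex lies on at most $1+\log_2\Delta'$ of the paths.

To apply (G3), split each edge at its midpoint. Replace the half at $x$ by parallel subdivided copies, one of length $\frac12+y_x$ for each of the $O(\log\Theta)$ possible values of $y_x$, and rescale. Increasing $y_x$ then amounts to deleting edges. The queries cost $\widetilde O(N\Delta')=\widetilde O(m)$ in total.

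Let $\pi_i(x)$ be the probability, given the earlier steps, that step $i$ produces a path $P_i$ through $x$. The product
$$\prod_{i\le N}\frac{2^{-\mathbf 1[x\in P_i]}}{1-\pi_i(x)/2}$$
has mean 1 and is at least $(2\Delta')^{-1}\exp(\frac12\sum_i\pi_i(x))$. By Markov's inequality, w.h.p.
$$\sum_{i\le N}\pi_i(x)=O(\log\Theta)\quad\text{for every }x. \tag{3.1}$$

Assume (3.1), and suppose that a set $U$ with more than $m/2$ vertices has diameter at most $\Delta$ at the end. Distances never decrease. Thus at every step $i$, each pair $u\ne v$ in $U$ would have received a path $P_i(u,v)$ with at most $\Delta'$ edges. Put $P_i(u,u)=\{u\}$. If $i$ is uniform and $u,v$ are uniform in $U$, then for each $x$
$$\Pr[x\in P_i(u,v)]\le\frac4N\sum_{i'}\pi_{i'}(x)+\frac4{m^2}=O\Big(\frac{\log\Theta}N\Big). \tag{3.2}$$

Take a bounded degree expander on $\{1,\dots,N\}$ in which every set of $s\le N/2$ indices is left by at least $s$ edges. Choose $u_1,\dots,u_N$ independently and uniformly in $U$. For each expander edge $\{a,a'\}$, take the path $P_i(u_a,u_{a'})$ with an independent uniform $i$. The expander is a union of $O(1)$ matchings, and the paths belonging to one matching are independent. By (3.2) and a Chernoff bound, there is an outcome in which every vertex lies on $O(\log\Theta)$ paths.

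The union of these paths has $O(N\Delta')$ vertices. Put a unit mass on $u_a$ for each index $a$. By (G1), there is a set $S$ of $O((N\Delta')^{1-1/d})$ vertices whose removal leaves mass at most $N/2$ in each component. Group the indices by component, placing each $a$ with $u_a\in S$ in a group of its own. At least $N/2$ expander edges join different groups, and all their paths meet $S$. Therefore
$$N=O\big((N\Delta')^{1-1/d}\log\Theta\big).$$
This is false if $c_1$ is large enough. ∎

**Proposition 3.5.** Let $r\ge1$. In $\widetilde O(\rho n)$ operations one can construct, w.h.p., a constant number $T$ of binary trees and sets $V_1,\dots,V_T\subseteq V$ with the following properties. Each tree has depth $O(\log n)$ and splits $V$ recursively into singletons. Moreover:

(i) any two vertices lie together in some $V_s$;

(ii) for siblings $\tau,\tau'$ in tree $s$, there is a weighting $y$ of $G$ with $\operatorname{dist}_y(\tau\cap V_s,\tau')\ge r$ and
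$$\|y\|_1/r=\widetilde O\big(\rho^d\min\{r,n^{1/d}\}^{d-1}\big).$$

*Proof.* Put $\Delta=c_2\rho r\log^2\Theta$, where $c_2$ is a large constant. To split a node with $m\ge2$ vertices, apply Lemma 3.4 and then (G2) to the subgraph that it induces. W.h.p. every cluster has at most $m/2$ vertices. The clusters can then be collected into two children with at most $3m/4$ vertices each. This gives the bounds on depth and cost.

Call a vertex *lost* at this node if its distance to the other child, in the weighted subgraph, is less than $r$. Let $V_s$ consist of the vertices that are never lost in tree $s$. By (G2), a given vertex lies outside $V_s$ with probability $O(r\log^2\Theta/\Delta)$, which is at most $1/\rho$.

Build $T$ trees independently. A given vertex is lost in at least $T/2$ of them with probability at most $2^T\rho^{-T/2}$. Taking $T$ to be a large multiple of $L$ gives (i).

For (ii), let $y$ be the sum of the weightings used at all proper ancestors of $\tau$, each extended by zero. Lemma 3.4 gives the bound on $\|y\|_1$. Consider a path in $G$ from $u\in\tau\cap V_s$ to $\tau'$, and let $x$ be its first vertex outside $\tau$. Let $\tau''$ be the deepest ancestor of $\tau$ that contains $x$. The path from $u$ to $x$ stays inside $\tau''$ and joins its two children. Since $u$ was not lost at $\tau''$, this path has length at least $r$. ∎

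The weightings are never rounded to sets of deleted vertices. Their supports may contain about $r^d$ vertices, whereas Proposition 3.1 gives a rank of about $r^{d-1}$. This saving is what yields the almost linear bounds in section 5.

### 3.4. Randomized compression

Next we recover a matrix of bounded reach from its products with blocks of vectors. The procedure on each tree is the peeling method of Lin, Lu and Ying [20].

**Proposition 3.6.** There is a nondecreasing function
$$k(t)=\widetilde O\big(\rho^d\min\{t,n^{1/d}\}^{d-1}\big),\qquad k(t)\ge1,$$
with the following property. Let $X$ be symmetric, of reach $t$, and zero outside $\Gamma\times\Gamma$. Put $m=|\Gamma|$ and $k=\min\{m,k(t)\}$. Let $\widehat X$ be symmetric, zero outside $\Gamma\times\Gamma$, and such that $\|\widehat X-X\|\le\varepsilon$, where $\varepsilon\ge\varepsilon_0$.

Then $O(\log n)$ products of $\widehat X$ with blocks of $k+2$ vectors, and $\widetilde O(\rho n+mk^{\omega-1})$ further operations, yield w.h.p. a symmetric $\widetilde X$, zero outside $\Gamma\times\Gamma$, with
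$$\|\widetilde X-X\|\le\Theta^{O(\log n)}\varepsilon.$$
Multiplying $\widetilde X$ by one vector costs $\widetilde O(mk)$. Multiplying it by a block of $k'\ge k$ vectors costs $\widetilde O(mk'^{\,\omega-1})$.

*Proof.* Apply Proposition 3.5 with $r=t\log^c(1/\varepsilon_0)$. Fix a tree $s$, and restrict $X$, $\widehat X$ and the tree to $\Gamma\cap V_s$. By Definition 3.2, every block $X[\tau',\tau]$ between siblings has $\varepsilon_0$-rank at most $k$.

We approximate these blocks from the root downwards. Suppose that the depths less than $\ell$ have been treated, and subtract their approximations from $\widehat X$. The remainder is the block diagonal part of $X$ given by the nodes of depth $\ell-1$ and the earlier leaves, plus an error. Let $e_\ell\ge\varepsilon$ bound the norm of this error, with $e_1=\varepsilon$.

Multiply the remainder by a Gaussian block $\Omega$ with $k+2$ columns, supported on the left children at depth $\ell$. For a left child $\tau$ with sibling $\tau'$, the rows $\tau'$ of the result equal $X[\tau',\tau]\Omega_\tau$, up to an error of norm $e_\ell\|\Omega\|$. Compute a matrix $Q_{\tau'}$ with at most $k+2$ orthonormal columns whose range contains that of this sample.

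Within $\varepsilon_0$, we can write $X[\tau',\tau]$ as $UW^\top$, where $W$ has at most $k$ orthonormal columns. The matrix $W^\top\Omega_\tau$ is Gaussian and has full row rank, and $\mathbb E\|(W^\top\Omega_\tau)^\dagger\|_F^2\le k$ [14, Proposition 10.1]. Hence w.h.p.
$$\|(I-Q_{\tau'}Q_{\tau'}^\top)U\|\le2e_\ell\|\Omega\|\,\|(W^\top\Omega_\tau)^\dagger\|\le\Theta^{O(1)}e_\ell.$$

Now stack the $Q_{\tau'}$ into one block supported on the right children, and multiply by the remainder. This gives each $X[\tau,\tau']Q_{\tau'}$ within $\sqrt m\,e_\ell$. We thus obtain $X[\tau',\tau]$ and its transpose in factored form, and we may take $e_{\ell+1}=\Theta^{O(1)}e_\ell$. After the last depth, a product with the vector of ones gives the diagonal.

If two siblings have $p$ indices in total, their factors have at most $\min\{p,k+2\}$ columns. They are computed, or applied to $k+2$ vectors, in $\widetilde O(pk^{\omega-1})$ operations. They are applied to one vector in $O(pk)$ operations. The values of $p$ at one depth sum to at most $m$.

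Finally, divide $\Gamma$ into at most $2^T$ classes according to membership of $V_1,\dots,V_T$. By (i), any two classes lie in a common $V_s$. Use the approximation from tree $s$ for the block between them, and symmetrize the result. This changes the costs and errors by constant factors. ∎

## 4. Multilevel Nyström–Schur preconditioner

### 4.1. The sequence of shifted matrices

We pass from $A+I$ to $A$ by decreasing a shift, and represent each shift with as few columns as possible. Decreasing shifts combined with leverage score sampling appear in [15, 25]. Multilevel representations of low-pass filters appear in [8, 26]. In those works the sampled matrices are given explicitly, are kernel matrices with accessible entries, or arise from diffusion on a graph. Here they are blocks of the unknown inverse.

Put $t_j=\rho^j$, $q=\lceil d\rceil$ and $\delta=1/(4q+2)$. Starting from $Y_0=I$ and $\Gamma_0=V$, define
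$$B_j=A+Y_jY_j^\top,\qquad H_j=Y_j^\top B_j^{-1}Y_j, \tag{4.1}$$
$$Z_j=\rho^{-1}H_j^qD_j,\qquad Y_{j+1}=Y_jZ_j. \tag{4.2}$$
The matrix $D_j$ is a diagonal sampling matrix whose support $\Gamma_{j+1}\subseteq\Gamma_j$ is the next set of landmarks. It is required to satisfy
$$\|H_j^q(D_j^2-I)H_j^q\|\le\delta,\qquad\|D_j\|\le\Theta. \tag{4.3}$$
Note that $0\preceq H_j\preceq I$ and that $H_j$ vanishes outside $\Gamma_j\times\Gamma_j$. As in the power iteration form of Nyström's method, the power $q$ suppresses the large eigenvalues of $A$ before sampling. Set
$$\nu(t)=\sum_{i=1}^n(1+t^2\lambda_i)^{-2q}.$$

**Lemma 4.1.** If (4.3) holds at the levels before $j$, then:

(a) $\|Y_j\|^2\le2^jt_j^{-2}$ and $\delta^j(A+t_j^{-2}I)\preceq B_j\preceq A+2^jt_j^{-2}I$;

(b) $\operatorname{tr}H_j^{2q}=O(\nu(t_j))$;

(c) $H_j$ has reach $t_j$.

If (4.3) also holds at level $j$, then $\|Z_j\|^2\le2\rho^{-2}$ and $\delta\rho^{-2}B_j\preceq B_{j+1}\preceq B_j$.

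*Proof.* We begin with the last assertion. By (4.3), $\|Z_j\|^2\le(1+\delta)\rho^{-2}\le2\rho^{-2}\le1$. This gives $B_{j+1}\preceq B_j$.

Let $\breve Y=B_j^{-1/2}Y_j$ and $M=\breve Y\breve Y^\top$. Then $0\preceq M\preceq I$, $B_j^{-1/2}AB_j^{-1/2}=I-M$ and $H_j=\breve Y^\top\breve Y$. For $B'=A+Y_jH_j^qD_j^2H_j^qY_j^\top$, condition (4.3) gives
$$B_j^{-1/2}B'B_j^{-1/2}\succeq I-M+M^{2q+1}-\delta M\succeq\delta I.$$
The last step uses $1-x+x^s\ge1/s$ on $[0,1]$, with $s=2q+1$. Hence
$$B_{j+1}=(1-\rho^{-2})A+\rho^{-2}B'\succeq(1-\rho^{-2})A+\delta\rho^{-2}B_j.$$
This proves the last assertion, and (a) follows by induction.

The nonzero eigenvalues of $H_j$ are those of $M$, and $M\preceq2^jt_j^{-2}B_j^{-1}$. By (a), the $i$th largest is at most $(2/\delta)^j/(1+t_j^2\lambda_i)$. This proves (b).

For (c), we show by induction that $Y_j$ has reach $t_j$. This is clear for $j=0$. Suppose that it holds for $j$, and write $t=t_j$. By Lemma 3.3(a) and (b), the matrix
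$$X=I-2^{-j}t^2R_tB_j=I-2^{-j}\big(I-R_t+t^2R_tY_jY_j^\top\big)$$
has reach $t$. By (a), $R_t^{-1/2}XR_t^{1/2}$ is symmetric with spectrum in $[0,\theta]$, where $\theta=1-(\delta/2)^j$. So $\|X^m\|\le2t\theta^m$ for $m\ge1$. By Lemma 3.3(c),
$$B_j^{-1}=2^{-j}t^2(I-X)^{-1}R_t$$
has reach $t$. So do $H_j$ and $Y_{j+1}$, by Lemma 3.3(b). There are only $L$ steps in the induction, so all exponents remain constant. ∎

### 4.2. Avoiding computations on the whole graph

Computing $H_{j+1}$ from (4.1) would require many solves with a matrix of order $n$. It can be obtained from $H_j$ alone. Put
$$E_j=I-Z_jZ_j^\top,\qquad K_j=(I-E_jH_j)^{-1}.$$
Since $B_{j+1}=B_j-Y_jE_jY_j^\top$, identities (2.1) and (2.2) give
$$B_{j+1}^{-1}=B_j^{-1}+B_j^{-1}Y_jK_jE_jY_j^\top B_j^{-1},\qquad H_{j+1}=Z_j^\top H_jK_jZ_j. \tag{4.4}$$

We have $0\preceq E_j\preceq I$. The nonzero eigenvalues of $H_j^{1/2}E_jH_j^{1/2}$ are those of $I-B_j^{-1/2}B_{j+1}B_j^{-1/2}$. Lemma 4.1 therefore yields
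$$\|(E_jH_j)^i\|\le(1-\delta\rho^{-2})^{i-1},\qquad i\ge1. \tag{4.5}$$
Thus a product with $H_{j+1}$ takes $\widetilde O(\rho^2)$ products with $H_j$, all on vectors supported on $\Gamma_j$. Compressing $H_{j+1}$ stops this factor from accumulating over the levels.

### 4.3. Construction of the preconditioner

In Algorithm 4.1, only the $D_j$ and the compressed matrices $\widetilde H_j$ are stored. All other matrices are operators, applied through their defining formulas.

> **Algorithm 4.1.** Construction of the multilevel Nyström–Schur preconditioner.
>
> **Input:** $A$, the bound $\Theta$, the constants $d$ and $c_s$, and the number of levels $L$.
>
> **Output:** a symmetric preconditioner $\mathcal M=\mathcal M_L$.
>
> 1. Set $\widetilde Y_0=I$ and $\mathcal M_0=\widetilde H_0=\frac12\sum_{0\le i\le\log_2(1/\varepsilon_0)}\big(\tfrac12(I-A)\big)^i$.
> 2. For $j=0,\dots,L-1$, perform Steps 3–7.
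> 3. Multiply $\widetilde H_j^q$ by a Gaussian block with $O(\log\Theta)$ columns. From the row norms, obtain $h_i$ within a factor 2 of $\|\widetilde H_j^qe_i\|^2$ for each $i\in\Gamma_j$.
> 4. Set $p_i=\min\{1,c_0\log\Theta\,(4h_i+1/\Theta)\}$. Draw $D_j$ as in Lemma 2.1, and let $\Gamma_{j+1}$ be its support.
> 5. Define $\widetilde Z_j=\rho^{-1}\widetilde H_j^qD_j$, $\widetilde E_j=I-\widetilde Z_j\widetilde Z_j^\top$ and $\widetilde K_j=\sum_{i=0}^{m}(\widetilde E_j\widetilde H_j)^i$, where $m=\lceil\rho^2\log(1/\varepsilon_0)/\delta\rceil$.
> 6. Define $\mathcal M_{j+1}=\mathcal M_j+\mathcal M_j\widetilde Y_j\widetilde K_j\widetilde E_j\widetilde Y_j^\top\mathcal M_j$ and $\widetilde Y_{j+1}=\widetilde Y_j\widetilde Z_j$.
> 7. If $j<L-1$, obtain $\widetilde H_{j+1}$ by applying Proposition 3.6 to $\widehat H_{j+1}=\widetilde Z_j^\top\widetilde H_j\widetilde K_j\widetilde Z_j$, with $t=t_{j+1}$.

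Step 3 is the usual Gaussian estimate of norms [28] and succeeds w.h.p. The operators $\widetilde H_j\widetilde K_j$ and $\widetilde K_j\widetilde E_j$ are symmetric, and hence so are $\widehat H_{j+1}$ and $\mathcal M_{j+1}$.

### 4.4. Estimation of the condition number and the cost

**Theorem 4.2.** Let $A$ be SPD, satisfy Hypothesis 1.1 and have spectrum in $[1/\Theta,1]$, where $\Theta\ge n$. For every fixed $\eta>0$ there is a constant $L$ such that, with probability at least $1-1/\Theta$:

1. Algorithm 4.1 returns an SPD preconditioner $\mathcal M$ with $\kappa(\mathcal MA)\le2$;
2. the construction takes $O(\Theta^\eta\,\mathcal C_\omega(A))$ operations;
3. a product with $\mathcal M$ takes $O(\Theta^\eta\,\mathcal C_2(A))$ operations.

Consequently, (1.1) can be solved to relative error $\varepsilon$ in the $A$-norm in
$$O\big(\Theta^\eta\,[\,\mathcal C_\omega(A)+\mathcal C_2(A)\log(1/\varepsilon)\,]\big)$$
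operations.

*Proof.* Define the exact matrices (4.1)–(4.2) using the $D_j$ drawn by the algorithm.

*Accuracy.* We show by induction that, w.h.p., (4.3) holds and
$$\|\widetilde H_j-H_j\|\le\varepsilon_j,\qquad\text{where }\varepsilon_0\le\varepsilon_j\le\Theta^{O(\log\Theta)}\varepsilon_0. \tag{4.6}$$
The upper bound on $\varepsilon_j$ is smaller than any fixed power of $1/\Theta$. Since $H_0=(A+I)^{-1}$, (4.6) holds for $j=0$.

Assume (4.6) at level $j$ and (4.3) at all earlier levels. Then
$$\|H_j^qe_i\|^2\le4h_i+1/\Theta,\qquad\sum_ih_i=O\big(1+\operatorname{tr}H_j^{2q}\big).$$
The sampling in Step 4 uses fresh randomness, and $p_i\ge1/\Theta$. Lemma 2.1 therefore gives (4.3) at level $j$. Together with Lemma 4.1(b), it also gives
$$n_{j+1}:=|\Gamma_{j+1}|=\widetilde O(1+\nu(t_j)). \tag{4.7}$$

Now $\widetilde Z_j$ and $\widetilde E_j\widetilde H_j$ differ from $Z_j$ and $E_jH_j$ by at most some $\varepsilon'=\Theta^{O(1)}\varepsilon_j$. Since $\|E_jH_j\|\le1$, for $i\le m$ we have
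$$\|(\widetilde E_j\widetilde H_j)^i-(E_jH_j)^i\|\le(1+\varepsilon')^i-1\le2m\varepsilon'.$$
By (4.5), the terms with $i>m$ contribute at most $\Theta^{O(1)}\varepsilon_0$ to $K_j$. Hence $\|\widetilde K_j-K_j\|\le\Theta^{O(1)}\varepsilon_j$, and (4.4) gives
$$\|\widehat H_{j+1}-H_{j+1}\|\le\Theta^{O(1)}\varepsilon_j.$$
By Lemma 4.1(c), $H_{j+1}$ has reach $t_{j+1}$. Proposition 3.6 now gives (4.6) at level $j+1$.

*Condition number.* All factors in (4.4) have norm $\Theta^{O(1)}$, and there is a constant number of levels. Therefore
$$\|\mathcal M-B_L^{-1}\|\le\Theta^{O(1)}\max_j\varepsilon_j\le1/10.$$
Since $t_L=\Theta$ and $2^L\Theta^{-2}\le\lambda_1/2$, Lemma 4.1(a) gives $A\preceq B_L\preceq\frac32A$. The spectrum of $A^{1/2}\mathcal MA^{1/2}$ thus lies in $[\frac23-\frac1{10},1+\frac1{10}]$. This proves the first claim.

*Cost.* Put $n_0=n$ and $k_j=\min\{n_j,k(t_{j+1})\}$. A product with $\widetilde K_j$ or $\widehat H_{j+1}$ uses $\widetilde O(\rho^2)$ products with $\widetilde H_j$. By Proposition 3.6, and by (G1) when $j=0$, pass $j$ of the algorithm costs
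$$\widetilde O\big(\rho n+\rho^2n_jk_j^{\omega-1}\big).$$
A product with $\mathcal M$ makes a constant number of calls to $\mathcal M_0$ and to each $\widetilde Z_j$, $\widetilde Z_j^\top$ and $\widetilde K_j$. It costs $\widetilde O(\rho^2\sum_jn_jk_j)$. We claim that, for $\gamma\in\{2,\omega\}$,
$$n_jk_j^{\gamma-1}=\widetilde O\big(\rho^{6d}\,\mathcal C_\gamma(A)\big). \tag{4.8}$$

For $j=0$, this follows from $k_0=\widetilde O(\rho^{2d})$ and $n\le\mathcal C_\gamma(A)$. For $j\ge1$, write $t=t_{j-1}$, so that
$$k_j=\widetilde O\big(\rho^{3d}\min\{t,n^{1/d}\}^{d-1}\big).$$
If $\nu(t)\le1$, then $k_j\le n_j=\widetilde O(1)$ by (4.7), and (4.8) is clear. Otherwise $n_j=\widetilde O(\nu(t))$. With $s=(d-1)(\gamma-1)\le4q$, each eigenvalue satisfies
$$(1+t^2\lambda_i)^{-2q}\min\{t,n^{1/d}\}^s\le\min\{\lambda_i^{-1/2},n^{1/d}\}^s,$$
because $(1+t^2\lambda_i)^{-2q}\le\min\{1,(t^2\lambda_i)^{-s/2}\}$. Summing over $i$ proves (4.8).

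The overhead in both costs is $\widetilde O(\rho^{6d+2})$, which is $O(\Theta^\eta)$ if $L>(6d+2)/\eta$. Only polynomially many high probability events were used, so a union bound gives the stated probability. The final claim follows because preconditioned CG needs $O(\log(1/\varepsilon))$ iterations. ∎

## 5. Comparisons with other methods

The eigenvalues of the scaled Laplacian on a $d$-dimensional grid follow Weyl's law, $\lambda_i\asymp(i/n)^{2/d}$. Only the lower bound in this law is needed here.

**Corollary 5.1.** Let $A$ be SPD and satisfy Hypothesis 1.1, with $\|A\|\le1$ and $\|A^{-1}\|\le n^{O(1)}$. Fix $\eta>0$. The following hold w.h.p., with operation counts referring to the solution of (1.1) to relative error $n^{-O(1)}$.

(a) If $d=2$, and in particular if $G$ is planar or excludes a fixed minor, then $O(n^\eta\operatorname{tr}A^{-1})$ operations suffice with $\omega=3$. With $\omega<2.38$, the bound is $O(n^\eta\operatorname{tr}A^{-0.69})$.

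(b) Suppose that $(d-1)(\omega-1)\le d$ and that, for a constant $c>0$,
$$\lambda_i\ge c\,(i/n)^{2/d}\quad\text{for all }i>n^{1-(d-1)(\omega-1)/d}. \tag{5.1}$$
Then $O(n^{1+\eta})$ operations suffice. This covers $d=2$ with $\omega=3$, and $d=3$ with $\omega\le5/2$.

(c) For any $d$, if $\lambda_i\ge c(i/n)^{2/d}$ for all $i$, then $\mathcal M$ can be applied in $O(n^{1+\eta})$ operations.

*Proof.* Take $\Theta=n^{O(1)}$ in Theorem 4.2. Part (a) follows from (1.2). For (b), put $s=(d-1)(\omega-1)\le d$. The at most $n^{1-s/d}$ exceptional eigenvalues contribute at most $n$ to $\mathcal C_\omega(A)$. The others contribute $O(\sum_i(n/i)^{s/d})=O(n\log n)$. For (c), $\mathcal C_2(A)=O(\sum_i(n/i)^{1-1/d})=O(n)$. ∎

Table 5.1 compares the bounds when $\lambda_i\ge c(i/n)^{2/d}$ for all $i$.

| | CG | Nested dissection, $\omega=3$ | Nested dissection, $\omega<2.38$ | $\mathcal M$, $\omega=3$ | $\mathcal M$, $\omega<2.38$ |
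|---|---|---|---|---|---|
| $d=2$ | $n^{3/2}$ | $n^{3/2}$ | $n^{1.19}$ | $n^{1+\eta}$ | $n^{1+\eta}$ |
| $d=3$ | $n^{4/3}$ | $n^{2}$ | $n^{1.59}$ | $n^{4/3+\eta}$ | $n^{1+\eta}$ |

*Table 5.1. Operation counts for solving (1.1), omitting logarithms.*

A dense two-level correction, as in [1, 12], does not improve the first column. Removing $k$ eigenvalues costs $nk$ per iteration, and the condition number bound then gives $(n/k)^{1/d}$ iterations. Algorithm 4.1 represents the effect of an eigenvalue $\lambda$ with about $\lambda^{-(d-1)/2}$ numbers instead of $n$.

Condition (5.1) says nothing about the eigenvectors. By the Courant–Fischer theorem, it is inherited by any matrix that dominates one satisfying it. For example, one may add to a grid Laplacian any bounded positive semidefinite matrix that preserves Hypothesis 1.1. The sum need not be diagonally dominant or spectrally equivalent to an elliptic operator.

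## 6. Concluding comments

We have shown that a recursive Nyström–Schur construction solves sparse SPD systems at a cost governed by a sum over the eigenvalues. The result holds on every graph that satisfies the separator hypothesis of nested dissection. It rests on two facts: at scale $t$, the number of landmarks is about the number of eigenvalues below $t^{-2}$, and the numerical ranks are about $t^{d-1}$.

The result is a complexity bound in exact arithmetic, and we have not implemented the algorithm. The constants and the powers of the logarithm grow rapidly as $\eta$ decreases, and the tolerance $\varepsilon_0$ is far below working precision. If most eigenvalues are very small, the bound can exceed that of CG or of nested dissection. For $d=3$, almost linear construction time relies on fast matrix multiplication. It remains open whether that dependence can be removed, and whether $n^\eta$ can be replaced by a power of $\log n$.
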